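# Error estimates up to first order in time for state constrained convex parabolic control problems

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Consider the convex control problem

$$(P)\qquad \text{Min}\ F(u)=\int_0^T\{\Theta(y)-(b,y)_H+\psi(u)\}\,dt$$

subject to

$$y'+Ay=Bu\ \text{ in }]0,T[,\qquad y(0)=0,\tag{1.1}$$

$$u(t)\in K\ \text{ a.e.},\qquad y(t)\in C\ \text{ in }[0,T].\tag{1.2}$$

Here $U$ and $V\subset H\subset V^*$ are separable Hilbert spaces. The operators $A:V\to V^*$ and $B:U\to V^*$ are linear and bounded, and

$$(A\varphi,\varphi)\ge\beta|\varphi|_V^2,\qquad |B^*\varphi|_U\le c_B|\varphi|_H^{\kappa}|\varphi|_V^{1-\kappa}\qquad(\varphi\in V)\tag{1.3}$$

with $\beta>0$ and $0\le\kappa\le1$. Every $B$ admits $\kappa=0$. Neumann control has $\kappa=1/2$, and distributed control has $\kappa=1$.

The sets $K\subset U$ and $C\subset H$ are closed and convex, and satisfy the Slater condition

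$$0\in K,\qquad \{\varphi:|\varphi|_H\le\rho\}\subset C,\quad\rho>0.\tag{1.4}$$

The function $\Theta:H\to\mathbb R_+$ is convex and bounded on bounded sets, hence Lipschitz on them. The function $\psi:U\to\mathbb R$ is continuous, $\psi(0)=0$, and $\psi-\frac a2|\cdot|_U^2$ is convex for some $a>0$. The only time dependent datum is $b\in H^1(0,T;H)$, which allows for tracking functionals. We denote the unique optimal control by $\bar u$ and the norm of $L^2(0,T;U)$ by $|\cdot|_2$.

For $b=0$ this is the normalized problem of Tiba and Tröltzsch [15]. They ask only continuity of $\Theta$, but require $\partial\psi$ to be bounded. Their Theorem 3.2 bounds the control error of the implicit Euler–Galerkin scheme. It gives no rate, because the bound contains the distance between two adjoint states driven by different multipliers.

Rates were found later for special constraints. For distributed control, a box $K$ and a half-space $C$, Meidner, Rannacher and Vexler [12] proved the order $\tau^{1/2}+h$ up to a logarithm. Leykekhman, Vexler and Wagner [9] obtained the same order for the Stokes system. Semilinear equations are treated in [10]. Bounds imposed pointwise in space, which (1.4) excludes, are studied in [1], [2], [6]. The order in time does not exceed $1/2$ in these works. For ordinary differential equations, Dontchev and Hager [3] obtain order one under an independence condition on the active constraints. Radau collocation is analyzed in [7] for control constraints and sufficiently smooth solutions.

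We prove two estimates, with no assumption on the regularity of the solution, the active sets, or the smoothness of $K,C,\Theta,\psi$. The spatial discretization must satisfy (2.1) and (2.2) below. These define $h$ and a projection error $e_h$, which vanishes if $U$ is not discretized. Put

$$\ell(s)=s^{(1+\kappa)/2}(1+|\log s|)^{1/2}.$$

For the implicit Euler scheme with constant step $\tau$ and every $\kappa\in[0,1]$, Theorem 3.3 gives

$$|\bar u-\bar u_{h,\tau}|_2\le c\,\big(\ell(\sqrt\tau)+\ell(h)+e_h\big).$$

The main result is Theorem 4.7. It assumes $\kappa>0$ and concerns the $q$-stage Radau scheme on a grid of $2m\ge2q^2$ intervals, graded a priori towards $0$ and $T$. With $N=2mq$ time nodes,

$$|\bar u-\bar u_{h,\tau}|_2\le c\,\big(N^{-q/(q+1)}+\ell(h)+e_h\big),\tag{1.5}$$

and $c$ is independent of $q$. The order in time thus exceeds $1/2$ for $q\ge2$, and the first term is $O(1/N)$ for $q\ge\log m$.

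In the worst case over our class of problems, three orders are optimal: $1/N$ for any linear trial space in time, $1/2$ for $q=1$, and $(1+\kappa)/2$ in space. We do not claim that $q/(q+1)$ is optimal for fixed $q\ge2$.

To prove (1.5), we average the whole optimality system in time against probability kernels. This preserves the constraints, and the optimality conditions then fail essentially by a covariance, which is of second order in the kernel width. Obtaining regularity from translations and convex duality is a known device, see Santambrogio [13]. So is smoothing a convex problem to obtain error bounds, see Krylov [8].

Section 2 introduces the scheme and proves its stability. Section 3 treats the spatial error and uniform grids. Section 4 proves (1.5), and Section 5 gives applications and the lower bounds.

## 2 Discretization

Let $V_h\subset V$ be finite dimensional, and let $h\in\,]0,1]$ satisfy

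$$\operatorname{dist}_V(A^{-1}f,V_h)\le h|f|_H,\qquad \operatorname{dist}_V((A^*)^{-1}f,V_h)\le h|f|_H\qquad(f\in H).\tag{2.1}$$

Let $U_h\subset U$ be a closed subspace, possibly $U$ itself, whose orthogonal projection $R_h$ satisfies

$$R_hK\subset K,\qquad\psi(R_hu)\le\psi(u)\quad(u\in K).\tag{2.2}$$

Put $e_h=|(1-R_h)B^*|_{L(V,U)}$, $K_h=K\cap U_h$ and $C_h=C\cap V_h$. Unlike [15], we do not enlarge $C$.

Define $A_h,B_h$, with values in $V_h$, by $(A_hy,\varphi)_H=(Ay,\varphi)$ and $(B_hu,\varphi)_H=(Bu,\varphi)$ for $\varphi\in V_h$. Replacing $A,B,K,C$ by $A_h,B_h,K_h,C_h$ gives the semidiscrete problem $(P_h)$, with cost $F_h$ and solution $\bar u_h$.

Divide $]0,T]$ into cells $I_k=\,]t_{k-1},t_k]$ of length $\tau_k$. On each cell take the $q$-point Radau rule containing $t_k$, which is exact up to degree $2q-2$. Denote all the nodes and weights by $\theta_i$ and $w_i>0$, $i=1,\dots,N$.

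Let $X_\tau$ consist of the functions that are polynomials of degree less than $q$ on each cell, and let $\Pi$ be nodal interpolation onto $X_\tau$. Given $z\in X_\tau$ and an initial value, let $\hat z$ be the continuous piecewise polynomial of degree at most $q$ that has this initial value and equals $z$ at the nodes. The discrete problem, for $y,u\in X_\tau$ with values in $V_h,U_h$, is

$$(P_{h,\tau})\qquad\text{Min}\ F_{h,\tau}(u)=\sum_iw_i\{\Theta(y(\theta_i))+\psi(u(\theta_i))\}-\int_0^T(b,y)_H\,dt,$$

$$\hat y'+A_hy=B_hu,\qquad\hat y(0)=0,\qquad u(\theta_i)\in K_h,\quad y(\theta_i)\in C_h.$$

This is the Radau IIA scheme, or equivalently the discontinuous Galerkin scheme of degree $q-1$ written with the reconstruction of [11]. For $q=1$ it is the implicit Euler scheme.

Constants $c$ depend only on $T,\beta,|A|,c_B,\kappa,a,\rho,|b|_{H^1}$, the embedding constant of $V\subset H$, the bounds of $\Theta$ on balls, $\operatorname{dist}(0,\partial\psi(0))$, and the grading exponent $\gamma$ of Section 4.

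Let $V_h^*$ be $V_h$ with the norm dual to $|\cdot|_V$. For $V_h$-valued functions on an interval $I$ put

$$\|z\|_I=|z|_{L^\infty(I;H)}+|z|_{L^2(I;V)},\qquad\|f\|_I'=\sup_{\|z\|_I\le1}\int_I(f,z)_H\,dt.$$

We omit $I$ when it is $]0,T]$. The norm $\|f\|'_I$ is at most the norm of $f$ in $L^1(I;H)$, and at most that in $L^2(I;V_h^*)$. By (1.3) and Hölder's inequality,

$$|B^*z|_{L^2(I;U)}\le c|I|^{\kappa/2}\|z\|_I,\qquad\|B_hv\|'_I\le c|I|^{\kappa/2}|v|_{L^2(I;U)}.\tag{2.3}$$

The solution of $z'+A_hz=f$ on $I$ with initial value $z_0$ satisfies the energy estimate

$$\|z\|_I\le c(|z_0|_H+\|f\|'_I).\tag{2.4}$$

Stability of the scheme uniformly in $q$ was established by Schmutz and Wihler [14]. We prove the version needed here.

**Proposition 2.1** *Let $I$ be a union of consecutive cells and $f\in X_\tau$. The equation $\hat z'+A_hz=f$ on $I$, with initial value $z_0$, has a unique solution, and (2.4) holds.*

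**Proof** On $I_k$ we have $z-\hat z=P_kd_k$ with $d_k\in V_h$. Here $P_k$ has degree $q$, vanishes at the nodes, and $P_k(t_{k-1})=1$. Up to sign it is half the difference of two Legendre polynomials. So $|P_k|\le1$, and $P_k$ is orthogonal to polynomials of degree at most $q-2$. Hence

$$2\int_{I_k}(\hat z',z)_H\,dt=|\hat z(t_k)|_H^2-|\hat z(t_{k-1})|_H^2+|d_k|_H^2.$$

Testing the equation with $z$ gives

$$\max_k\big(|\hat z(t_k)|_H^2+|d_k|_H^2\big)+|z|^2_{L^2(I;V)}\le c\big(|z_0|_H^2+\|f\|'_I\|z\|_I\big).$$

On $I_k$ we also have $\hat z'+A_h\hat z=f-P_kA_hd_k$. In the variation of constants formula for $(\hat z(t),\varphi)_H$, the last term contributes at most

$$\int_0^\infty\big|(Ae^{-sA_h/2}d_k,e^{-sA_h^*/2}\varphi)\big|\,ds\le c|d_k|_H|\varphi|_H.$$

Thus $\sup_{I_k}|z|_H\le c(|\hat z(t_{k-1})|_H+|d_k|_H+\|f\|'_I)$, and Young's inequality yields (2.4). Uniqueness follows, and with it existence, since the system is linear and square. □

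All three costs are therefore strongly convex and bounded below by $\frac a4|u|_2^2-c$. As $0$ is admissible, the optimal controls $\bar u,\bar u_h,\bar u_{h,\tau}$ exist, are unique, and have norm at most $c$.

**Remark** Consider any of the three problems, with cost $\mathcal F$ and solution $u^*$. Let $u$ satisfy its control constraint, with $|u|_2\le c$. Suppose the state of $u$ is within distance $\varepsilon$ of $C$ wherever the state constraint is imposed. By (1.4), $\frac\rho{\rho+\varepsilon}u$ is admissible, and by convexity its cost is at most $\mathcal F(u)+c\varepsilon$. Strong convexity then gives

$$\tfrac a4|u-u^*|_2^2+\mathcal F(u^*)\le\mathcal F(u)+c\varepsilon.\tag{2.5}$$

Comparison arguments of this kind are classical, see Falk [4].

**Proposition 2.2** *Let $z$ be the semidiscrete or the discrete state of a control $v$. Let $I$ be an interval of length $r$, and in the discrete case a union of cells. There is $z_I\in V_h$, equal to $0$ if $I$ starts at $0$, such that*

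$$|z_I|_H\le c|v|_2,\qquad\|z-z_I\|_I+r^{1/2}|z_I|_V\le c\,r^{\kappa/4}|v|_2.$$

**Proof** Let $G=(1+r^{1/2}A_h)^{-1}$. Coercivity gives $|G\varphi|_H+r^{1/4}|G\varphi|_V\le c|\varphi|_H$. The vector $w=\varphi-G^*\varphi$ solves $w+r^{1/2}A_h^*w=r^{1/2}A_h^*\varphi$, so $|w|_V\le c|\varphi|_V$ and $|w|_H\le cr^{1/4}|\varphi|_V$. By (1.3),

$$|(1-G)B_hu|_{V_h^*}\le cr^{\kappa/4}|u|_U.$$

Since $G$ commutes with $A_h$, (2.4) gives $\|(1-G)z\|\le cr^{\kappa/4}|v|_2$.

Take $z_I=Gz(s)$, where $s$ is the left end of $I$ and $z(0)=0$. Then $r^{1/2}|z_I|_V\le cr^{1/4}|v|_2$. On $I$, the function $z-z_I$ has initial value $(1-G)z(s)$ and right-hand side $B_hv-A_hz_I$. Apply (2.3) and (2.4). □

## 3 Error estimates – Delayed controls

In this section $\kappa\in[0,1]$ is arbitrary, and controls are extended by zero to $\mathbb R$.

**Proposition 3.1** *Let $u$ be $\bar u$ or $\bar u_h$, or let $u=\bar u_{h,\tau}$ with $q=1$ and constant step $\tau$. Its Fourier transform $u^\wedge$ satisfies*

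$$\int_{\mathbb R}\min(s,|\xi|^{-1/2})^{1+\kappa}|u^\wedge(\xi)|_U\,d\xi\le c\,\ell(s)^2\qquad(s>0).\tag{3.1}$$

**Proof** Let $0<d<T$, with $d$ a multiple of $\tau$ in the discrete case. The delayed control $u^d=u(\cdot-d)$ is admissible, and its state is the delayed state $y^d$. Since $b\in H^1(0,T;H)$, we have $\int_0^T(b,y-y^d)_H\,dt\le cd$. Comparing the two costs gives

$$\tfrac a2|u^d-u|_2^2\le cd-\int_{T-d}^T\psi(u)\,dt\le cd-\tfrac a4|u|^2_{L^2(T-d,T;U)}.$$

Hence $|u^d-u|^2_{L^2(\mathbb R;U)}\le cd$. This is trivial for $d\ge T$. For a step function the left side is affine in $d$ between consecutive multiples of $\tau$, so the bound holds for all $d>0$.

Take $d=1/R$. The Plancherel theorem and the Cauchy–Schwarz inequality give $\int_{R\le|\xi|\le2R}|u^\wedge|_U\,d\xi\le c$. The integral over $|\xi|\le1$ is bounded too. Summing over $R=1,2,4,\dots$ gives (3.1). □

**Proposition 3.2** *We have $|\bar u-\bar u_h|_2\le c(\ell(h)+e_h)$.*

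**Proof** We begin with a resolvent estimate in the manner of Fujita and Mizutani [5]. Complexify the spaces and let $\operatorname{Re}z\ge0$. The form $z(\cdot,\cdot)_H+(A^*\cdot,\cdot)$ is bounded, and coercive in modulus, in the norm

$$[\varphi]=(|z||\varphi|_H^2+|\varphi|_V^2)^{1/2},$$

uniformly in $z$. So $\varphi=(z+A^*)^{-1}f$ satisfies $|z|^{1/2}[\varphi]+|A^*\varphi|_H\le c|f|_H$. The same holds with $A$, $A_h$ or $A_h^*$ in place of $A^*$.

By (2.1) and duality, the Ritz projection of $\varphi$ has error at most $ch|f|_H$ in $V$ and $ch^2|f|_H$ in $H$. Let $\varphi_h$ be the Galerkin approximation of $\varphi$, and put $\varrho=\min(h,|z|^{-1/2})$. In Céa's lemma use the Ritz projection if $|z|\le h^{-2}$, and $0$ otherwise. This gives $[\varphi-\varphi_h]\le c\varrho|f|_H$.

The same bound holds for the adjoint form, so duality gives $|\varphi-\varphi_h|_H\le c\varrho^2|f|_H$. By (1.3) and transposition,

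$$|(z+A)^{-1}B-(z+A_h)^{-1}B_h|_{L(U,H)}\le c\varrho^{1+\kappa},\qquad|(z+A_h)^{-1}B_h|_{L(U,H)}\le c|z|^{-(1+\kappa)/2}.\tag{3.2}$$

Take $z=i\xi$. By Fourier inversion and (3.1), the exact and semidiscrete states of $\bar u$ differ by at most $c\ell(h)^2$ in $C([0,T];H)$. The same is true for $\bar u_h$.

Put $E=|\bar u-\bar u_h|_2$. The semidiscrete state of $\bar u-R_h\bar u$ is bounded in $H$ by $ce_h|\bar u-R_h\bar u|_2\le ce_hE$. Apply (2.5) to $\bar u_h$ in $(P)$ and to $R_h\bar u$ in $(P_h)$. With (2.2), we obtain

$$\tfrac a4E^2+F(\bar u)\le F_h(\bar u_h)+c\ell(h)^2,\qquad F_h(\bar u_h)\le F(\bar u)+c\ell(h)^2+ce_hE.$$

Adding these proves the claim. □

**Theorem 3.3** *Under the hypotheses of Section 1 and (2.1), (2.2), let $q=1$ and let the step $\tau$ be constant. Then*

$$|\bar u-\bar u_{h,\tau}|_2\le c\,\big(\ell(\sqrt\tau)+\ell(h)+e_h\big).$$

**Proof** Let $u$ be $\bar u_h$ or $\bar u_{h,\tau}$, and let $y$ be its semidiscrete state. Define $y_\tau=0$ for $t\le0$ and

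$$\frac{y_\tau(t)-y_\tau(t-\tau)}\tau+A_hy_\tau(t)=\frac1\tau\int_{t-\tau}^tB_hu\,ds.$$

The discrete state of the cell averages of $u$ equals $y_\tau(t_k)$ on $I_k$. With $z=i\xi$ and $z_\tau=(1-e^{-z\tau})/\tau$,

$$(y_\tau-y)^\wedge=\frac{z_\tau-z}z\,A_h(z_\tau+A_h)^{-1}(z+A_h)^{-1}B_hu^\wedge.$$

Since $\operatorname{Re}z_\tau\ge0$, the resolvent estimates bound this multiplier by

$$c\min(1,\tau|\xi|)\,|\xi|^{-(1+\kappa)/2}\le c\min(\sqrt\tau,|\xi|^{-1/2})^{1+\kappa}.$$

The multiplier of $y(\cdot+d)-y$ has the same bound for $|d|\le\tau$. By (3.1), the discrete state differs from $y$ by at most $c\ell(\sqrt\tau)^2$ in $L^\infty(0,T;H)$.

Cell averaging preserves $K_h$ and does not increase $\int\psi(u)\,dt$. Apply (2.5) to $\bar u_{h,\tau}$ in $(P_h)$ and to the cell averages of $\bar u_h$ in $(P_{h,\tau})$, and add. This gives $|\bar u_h-\bar u_{h,\tau}|_2\le c\ell(\sqrt\tau)$. Proposition 3.2 finishes the proof. □

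## 4 Error estimates and averaged optimality conditions

Throughout this section we assume

$$\kappa>0,\quad\gamma>16/\kappa,\quad q^2\le m,\qquad t_k=\frac T2\Big(\frac km\Big)^\gamma,\quad t_{2m-k}=T-t_k\quad(0\le k\le m).\tag{4.1}$$

Thus $N=2mq$. Put $\nu=\kappa/8$, so that $\gamma\nu>2$.

As in [15], we first penalize the state constraint. For $\lambda>0$ and $y\in V_h$ let

$$g(y)=\min_{\varphi\in C_h}\Big\{\Theta(\varphi)+\frac1{2\lambda}|y-\varphi|_H^2\Big\}.$$

This function is convex, differentiable and nonnegative, and $g\le\Theta$ on $C_h$. The minimum is attained at $y-\lambda\nabla g(y)$, and $\lambda\nabla g$ is nonexpansive.

From now on $[y,u]$ is the optimal pair of $(P_h)$ with $\Theta$ replaced by $g$ and the state constraint removed. Let $\Psi$ be $\psi$ plus the indicator function of $K_h$. The optimality conditions are

$$p'-A_h^*p=\eta-b,\quad p(T)=0,\qquad\eta=\nabla g(y),\qquad\zeta:=B^*p\in\partial\Psi(u).\tag{4.2}$$

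No constant below depends on $\lambda$.

**Proposition 4.1** *We have $|\eta|_{L^1(0,T;H)}+\|p\|+\|p'\|'\le c$. On every interval $I$ of length $r$,*

$$|\zeta|_{L^2(I;U)}+|u|_{L^2(I;U)}+|y|_{L^2(I;V)}+|y'|_{L^2(I;V_h^*)}+\sup_{s,t\in I}|y(s)-y(t)|_H\le cr^{2\nu}.\tag{4.3}$$

*Moreover, $o_\lambda:=\lambda\max_t|\eta(t)|_H\to0$ as $\lambda\to0$, and for small $\lambda$*

$$\operatorname{dist}(y(t),C)\le o_\lambda,\qquad\Theta(y(t))\le g(y(t))+co_\lambda,\qquad|u-\bar u_h|_2^2\le co_\lambda.\tag{4.4}$$

**Proof** Comparison with the zero control bounds $|u|_2$ and $\int g(y)\,dt$. For $\varphi\in V_h$ with $|\varphi|_H\le\rho$ we have $(\eta,\varphi-y)_H\le g(\varphi)\le c$. Thus $\rho|\eta|_H\le c+(\eta,y)_H$. Since $(\zeta,u)_U\ge\psi(u)\ge-c$, integration by parts gives

$$\int_0^T(\eta,y)_H\,dt=\int_0^T\{(b,y)_H-(\zeta,u)_U\}\,dt\le c.$$

This bounds $\eta$. The backward energy estimate then bounds $p$, and (4.2) bounds $p'$.

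Strong monotonicity of $\partial\Psi$ gives $|u|_U\le c(1+|\zeta|_U)$. So (4.3) follows from (2.3), Proposition 2.2 and the state equation.

The functions $\lambda\eta$ are equicontinuous by (4.3), and $\int|\lambda\eta|_H^2\,dt\le2\lambda\int g(y)\,dt\le c\lambda$. Hence $o_\lambda\to0$. The first two claims in (4.4) follow from $y-\lambda\eta\in C_h$ and $\Theta(y-\lambda\eta)\le g(y)$. Comparing the penalized costs of $u$ and $\bar u_h$ now gives $F_h(u)\le F_h(\bar u_h)+co_\lambda$, and (2.5) gives the last claim. □

Define

$$\mathcal E(s,t)=(\eta(s)-\eta(t),y(s)-y(t))_H+(\zeta(s)-\zeta(t),u(s)-u(t))_U.$$

By monotonicity, $\mathcal E(s,t)\ge a|u(s)-u(t)|_U^2$.

**Proposition 4.2** *Let $I\subset[2r,T-2r]$ be an interval with $|I|\le\Lambda r$, and let $|d|\le r$. With $c$ depending also on $\Lambda$,*

$$\int_I\mathcal E(t+d,t)\,dt\le c(d/r)^2r^{2\nu},\tag{4.5}$$

$$|u'|_{L^2(I;U)}+|y'|_{L^2(I;V)}+|y''|_{L^2(I;V_h^*)}\le cr^{\nu-1}.\tag{4.6}$$

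**Proof** Put $\omega(t)=(1-\operatorname{dist}(t,I)/r)_+$ and $\Delta\varphi=\varphi(\cdot+d)-\varphi$. The state and adjoint equations give

$$\mathcal E(t+d,t)=\frac d{dt}(\Delta p,\Delta y)_H+(\Delta b,\Delta y)_H.$$

On the support of $\omega$ we have $\|\Delta p\|'\le|d|\,\|p'\|'\le c|d|$. Therefore

$$Q:=\int\omega^2\mathcal E(t+d,t)\,dt=\int(\omega\Delta b-2\omega'\Delta p,\omega\Delta y)_H\,dt\le c\frac{|d|}r\|\omega\Delta y\|.$$

The function $\omega\Delta y$ solves the semidiscrete equation with zero initial value and right-hand side $B_h\omega\Delta u+\omega'\Delta y$. By (2.3), (2.4) and (4.3),

$$\|\omega\Delta y\|\le cr^{\kappa/2}Q^{1/2}+c\frac{|d|}rr^{2\nu}.$$

Hence $Q\le c(d/r)^2r^{2\nu}$ and $\|\omega\Delta y\|\le c|d|r^{2\nu-1}$. This proves (4.5) and bounds the difference quotients of $u$ and $y$. Finally, $y''=B_hu'-A_hy'$. □

We now construct the averages. Put

$$\delta=LN^{-q/(q+1)},\qquad L=1+18T\gamma2^\gamma,$$

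and let $n$ be the largest integer with $4^n\delta\le1$. Since the optimal controls are bounded, it suffices to treat large $N$. As $N\ge2q^3$, we may then assume that $n\ge2$, that $2^n\le N^{1/2}\le m$, and that $q\delta^{1/2}$ is as small as needed.

Take the grid points $s_{-j}=t_{\lfloor m/2^j\rfloor}$ and $s_j=T-s_{-j}$, $0\le j\le n$. For $|j|\le n$ put

$$r_j=2^{-\gamma|j|},\qquad\varepsilon_j=2^{|j|}\delta\le\delta^{1/2},\qquad\delta_j=\varepsilon_jr_j.$$

Because $\gamma\nu>2$,

$$\sum_j\varepsilon_jr_j^\nu+\sum_j\varepsilon_j^2\le c\delta,\qquad\sum_j\varepsilon_j^2r_j^\nu+r_n^{2\nu}\le c\delta^2.\tag{4.7}$$

Let $\chi_j\in C^1[0,T]$ be cubic between consecutive points $s_l$ and constant on $[0,s_{-n}]$ and $[s_n,T]$. Require $\chi_j(s_j)=1$, $\chi_j(s_l)=0$ for $l\ne j$, and $\chi_j'(s_l)=0$ for all $l$. These functions are nonnegative and sum to one.

Let $D_j$ be the union of the cells on which $\chi_j\not\equiv0$. Its length is comparable to $r_j$. For $|j|<n$, so is its distance from $\{0,T\}$. A cell $I_k\subset D_j$ has $\tau_k/q\le T\gamma2^{\gamma-1}2^{|j|}r_j/N$, and hence

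$$\Big(\frac{36\tau_k}{q\delta_j}\Big)^q\le\Big(\frac L{\delta N}\Big)^q\le\delta.\tag{4.8}$$

Our kernel is a Jackson kernel multiplied by the classical Ehrenpreis cutoff. Let $\vartheta$ be the convolution of $1_{[-q-1,q+1]}$ with $q$ copies of $\frac121_{[-1,1]}$. Then $\vartheta=1$ on $[-1,1]$, and $|\vartheta^{(l)}|\le1$ for $l\le q$. Normalize $\vartheta(s)(\sin s/s)^4$ to a probability density $\Phi$. It is even and supported in $[-3q,3q]$. Using Bernstein's inequality for the derivatives, we have

$$\Phi(s)\le c(1+|s|)^{-4},\qquad|\Phi^{(l)}|_{L^1}\le c\,5^l\quad(l\le q).\tag{4.9}$$

Define

$$M_j\varphi(t)=\int\Phi(s)\varphi(t-\delta_js)\,ds\quad(|j|<n),\qquad M_j\varphi=\frac{\int\chi_j\varphi\,dt}{\int\chi_j\,dt}\quad(|j|=n),$$

$$\tilde\varphi(t)=\sum_j\chi_j(t)M_j\varphi(t)=\int_0^T\pi(t,s)\varphi(s)\,ds.$$

Let $D_j'$ be the $3q\delta_j$-neighbourhood of $D_j$ for $|j|<n$, and put $D'_{\pm n}=D_{\pm n}$. On $D_j$, the function $M_j\varphi$ depends only on $\varphi|_{D_j'}$.

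Since $q\varepsilon_j$ is small, the $D_j'$ lie in $[0,T]$ and have bounded overlap. In particular, each $\pi(t,\cdot)$ is a probability density. For $|j|<n$, Proposition 4.2 applies on $D_j'$ with $r$ comparable to $r_j$. As $\Phi$ is even and has bounded second moment,

$$|M_j\varphi-\varphi|_{L^2(D_j)}\le c\delta_j^l|\varphi^{(l)}|_{L^2(D_j')}\qquad(l=1,2,\ |j|<n).\tag{4.10}$$

Here and in the next proposition, functions take values in any Hilbert space. Write $\varphi^\sharp=(6\tau_k/q)^q\varphi^{(q)}$ on $I_k$, and put $W_j(s)=\delta_j^{-1}(1+|s|/\delta_j)^{-4}$.

**Proposition 4.3** *Let $\alpha\in\{1,2\}$.*

*a) For continuous, cellwise sufficiently smooth $\varphi$, with $\widehat{\Pi\varphi}$ starting from $\varphi(0)$,*

$$|\varphi-\Pi\varphi|_{L^\alpha(I_k)}\le|\varphi^\sharp|_{L^\alpha(I_k)},\qquad|\varphi'-(\widehat{\Pi\varphi})'|_{L^2(I_k)}\le|(\varphi')^\sharp|_{L^2(I_k)}.$$

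*b) Let $\chi$ vanish outside $D_j$, be bounded by $c$, and be cubic on each interval cut out by the $s_l$. Then*

$$|(\chi M_j\varphi)^\sharp|_{L^\alpha}\le c\delta|\varphi|_{L^\alpha(D_j')},\tag{4.11}$$

$$|(\chi M_j\varphi)^\sharp|_{L^2}\le c\delta\varepsilon_j\big(|\varphi|_{L^2(D_j')}+r_j|\varphi'|_{L^2(D_j')}\big).\tag{4.12}$$

*For $|j|=n$ the term with $\varphi'$ may be omitted.*

*c) For $|j|<n$ and all $s$,*

$$\sum_{\theta_i\in D_j}w_iW_j(\theta_i-s)\le c,\qquad\sum_iw_i\pi(\theta_i,s)\le c.\tag{4.13}$$

**Proof** a) Let a scalar function $f$ have $q$ zeros in $\bar I_k$. Then $f^{(q-1)}$ has a zero, and the interpolation remainder formula gives

$$|f|\le\frac{\tau_k^{q-1}}{(q-1)!}|f^{(q)}|_{L^1(I_k)}.$$

Note that $1/(q-1)!\le(6/q)^q$. Apply this to the scalar products of the two errors with unit vectors. For the second error, Rolle's theorem supplies the zeros.

b) On each piece, $|\chi^{(l)}|\le cr_j^{-l}=c\varepsilon_j^l\delta_j^{-l}$. By Leibniz' rule and (4.9), the $q$-th derivative of $\chi M_j\varphi$ has norm at most $c(6/\delta_j)^q|\varphi|_{L^\alpha(D_j')}$. Now (4.8) gives (4.11).

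Every term in which $\chi$ is differentiated carries a further factor $\varepsilon_j$. The remaining term vanishes for $|j|=n$. For $|j|<n$, put one of its derivatives on $\varphi$. This gives (4.12).

c) Let $f(t)=\sin x/x$ with $x=(t-s)/\delta_j$. Then $|f^{(q)}|_{L^2(\mathbb R)}\le\delta_j^{-q}|f|_{L^2(\mathbb R)}$. By a) and (4.8),

$$\sum_{\theta_i\in D_j}w_if(\theta_i)^2=|\Pi f|^2_{L^2(D_j)}\le4|f|^2_{L^2(\mathbb R)}\le c\delta_j.$$

So the nodes of $D_j$ in any interval of length $2\delta_j$ have total weight at most $c\delta_j$. This proves the first bound. The second follows from (4.9), the bounded overlap, and $\sum_iw_i\chi_{\pm n}(\theta_i)\le|D_{\pm n}|\le c\int\chi_{\pm n}\,dt$. □

The next three propositions estimate the defects of the averages in the state equation, the adjoint equation and the subgradient relations.

**Proposition 4.4** *Let $u_*=\Pi\tilde u$, and let $y_*$ be its discrete state. Then*

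$$|u_*-u|_2+|\Pi\tilde b-b|_{L^2(0,T;H)}\le c\delta,\qquad\|y_*-\Pi\tilde y\|\le c\delta^2.$$

**Proof** We claim that

$$|\tilde u^\sharp|_2+|\tilde y^\sharp|_{L^2(0,T;V)}+|(\tilde y')^\sharp|_{L^2(0,T;V_h^*)}\le c\delta\sum_j\varepsilon_jr_j^\nu\le c\delta^2,\tag{4.14}$$

where $\tilde y'$ is the derivative of $\tilde y$. For the first two terms this follows from (4.12), (4.3) and (4.6).

The function $\tilde y'$ vanishes outside $[s_{-n},s_n]$. On $[s_j,s_{j+1}]$ it equals

$$\sum_{l=j,j+1}\{\chi_l(M_ly)'+\chi_l'M_l(y-y(s_j))\}.$$

Here $(M_ly)'=M_ly'$ for $|l|<n$, and $(M_ly)'=0$ otherwise. Apply (4.12) in $V_h^*$, first with $\chi=\chi_l$ and $\varphi=y'$, then with $\chi=r_l\chi_l'$ and $\varphi=(y-y(s_j))/r_l$. In the second case the bracket in (4.12) is at most $c|y'|_{L^2(D_l';V_h^*)}\le cr_l^\nu$. This proves (4.14).

By (4.10), (4.6) and (4.3),

$$|\tilde u-u|_2\le c\sum_j\varepsilon_jr_j^\nu+cr_n^{2\nu}\le c\delta.$$

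With (4.14) and Proposition 4.3 a), this bounds $u_*-u$. The function $b$ satisfies the same local bounds as $u$, so the argument applies to it as well.

Convolution commutes with the state equation, and $\sum_j\chi_j'=0$. Hence

$$\tilde y'+A_h\tilde y-B_h\tilde u=\sum_j\chi_j'(M_jy-y)-\sum_{|j|=n}\chi_jM_j(y').$$

In $L^2(0,T;V_h^*)$, a term with $|j|<n$ is at most $c\varepsilon_j^2r_j^\nu$, by (4.10) with $l=2$ and (4.6). The terms with $|j|=n$ are at most $c|y'|_{L^2(D_j;V_h^*)}\le cr_n^{2\nu}$. Also $|\tilde y(0)|_H\le cr_n^{2\nu}$ by (4.3).

By (4.7), (4.14) and Proposition 4.3 a), $\Pi\tilde y-y_*$ therefore solves the discrete equation with initial value $O(\delta^2)$ in $H$ and right-hand side $O(\delta^2)$ in $L^2(0,T;V_h^*)$. Apply Proposition 2.1. □

**Proposition 4.5** *If $z$ is the discrete state of $v\in X_\tau$, then*

$$\Big|\sum_iw_i\{(\tilde\eta,z)_H+(\tilde\zeta,v)_U\}(\theta_i)-\int_0^T(b,z)_H\,dt\Big|\le c\delta|v|_2.$$

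**Proof** Let $|v|_2=1$, and put $\mu=\eta-b=p'-A_h^*p$. By exactness of the quadrature, the sum equals $\int\{(\Pi\tilde\eta,z)_H+(\Pi\tilde\zeta,v)_U\}\,dt$. By (4.11) and the bounded overlap,

$$|\Pi\tilde\mu-\tilde\mu|_{L^1(0,T;H)}+|\Pi\tilde\zeta-\tilde\zeta|_2\le c\delta.$$

In view of the bound for $\Pi\tilde b-b$, it remains to estimate $S=\int\{(\tilde\mu,z)_H+(\tilde\zeta,v)_U\}\,dt$.

Test $\hat z'+A_hz=B_hv$ with $p_0=\sum_{|j|<n}\chi_jM_jp$, which vanishes at $0$ and $T$. We have

$$p_0'-A_h^*p_0=\sum_{|j|<n}(\chi_jM_j\mu+\chi_j'M_jp),\qquad\sum_j\chi_j'=0.$$

Integration by parts therefore gives

$$\begin{aligned}S={}&\int(p_0',z-\hat z)_H\,dt-\sum_{|j|<n}\int\chi_j'(M_jp-p,z)_H\,dt\\&+\sum_{|j|=n}\int\{(\chi_jM_j\mu+\chi_j'p,z)_H+\chi_j(M_j\zeta,v)_U\}\,dt.\end{aligned}$$

*The first term.* On $I_k$, the function $z-\hat z$ is orthogonal to the Taylor polynomial of $p_0'$ of degree $q-2$, taken as zero if $q=1$. The remainder has norm at most $\tau_k^{q-1}|p_0^{(q)}|_{L^2(I_k;V)}/(q-1)!$ in $L^2(I_k;V)$.

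Next, $z=\Pi\hat z$, and $\Pi$ preserves constants and satisfies $|\Pi f|_{L^2(I_k)}\le\tau_k^{1/2}\sup|f|$. Hence

$$|z-\hat z|_{L^2(I_k;V_h^*)}\le2\tau_k|\hat z'|_{L^2(I_k;V_h^*)}.$$

As $\hat z'=B_hv-A_hz$ is bounded in $L^2(0,T;V_h^*)$, the first term is at most $c|p_0^\sharp|_{L^2(0,T;V)}$. This is $O(\delta)$ by (4.11).

*The terms with $|j|<n$.* Let $z_j$ be the vector given by Proposition 2.2 for $D_j$, and split $z=(z-z_j)+z_j$. We have $\|M_jp-p\|'_{D_j}\le c\delta_j\|p'\|'$, so $z-z_j$ contributes at most $c\varepsilon_jr_j^{2\nu}$. By symmetry of $\Phi$,

$$\int\chi_j'(M_jp-p,z_j)_H\,dt=\int(M_j\chi_j'-\chi_j')(p,z_j)_H\,dt.$$

The distribution $\chi_j'''$ is a measure of mass at most $cr_j^{-2}$. Thus $|M_j\chi_j'-\chi_j'|_{L^1}\le c\varepsilon_j^2$. By (4.7), these terms sum to $O(\delta)$.

*The terms with $|j|=n$.* The part with $\zeta$ is at most $cr_n^{2\nu}$ by (4.3). The function $\chi_jM_j\mu+\chi_j'p$ is bounded in $L^1(0,T;H)$, so replacing $z$ by $z_j$ costs at most $cr_n^{2\nu}$. We have $z_{-n}=0$. For $j=n$, the definition of $M_n$ and $p(T)=0$ give

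$$\int(\chi_nM_n\mu+\chi_n'p)\,dt=\int(\chi_n\mu+\chi_n'p)\,dt=-\int\chi_nA_h^*p\,dt.$$

The scalar product of this vector with $z_n$ is at most $cr_n^{1/2}|z_n|_V\le cr_n^{2\nu}$. Now use (4.7). □

Define the covariance

$$\begin{aligned}\Gamma(t)&=\int\pi(t,s)\{(\eta(s),y(s)-\tilde y(t))_H+(\zeta(s),u(s)-\tilde u(t))_U\}\,ds\\&=\frac12\iint\pi(t,s)\pi(t,s')\,\mathcal E(s,s')\,ds\,ds'.\end{aligned}$$

**Proposition 4.6** *We have $\sum_iw_i\Gamma(\theta_i)\le c\delta^2$.*

**Proof** Consider first the nodes in $]s_j,s_{j+1}]$, where $|j|,|j+1|<n$. For these, $\pi(\theta_i,s)\le cW_j(\theta_i-s)$. One of $|\theta_i-s|$ and $|\theta_i-s'|$ is at least $|s-s'|/2$. So (4.13) gives, for the sum over these nodes,

$$\sum w_i\pi(\theta_i,s)\pi(\theta_i,s')\le cW_j(s-s').$$

The left side vanishes unless $s\in D_j'\cup D_{j+1}'$ and $|s-s'|\le cq\delta_j$. Since $\mathcal E\ge0$, (4.5) bounds the contribution of these nodes by

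$$c\int W_j(x)(x/r_j)^2r_j^{2\nu}\,dx\le c\varepsilon_j^2r_j^{2\nu}.$$

The other nodes lie in $D_{\pm n}$. Their densities $\pi(\theta_i,\cdot)$ are supported in two intervals of length at most $cr_n$. The first formula for $\Gamma$ and (4.3) give

$$\Gamma(\theta_i)\le\int\pi(\theta_i,s)\{cr_n^{2\nu}|\eta(s)|_H+|\zeta(s)|_U^2+|u(s)|_U^2\}\,ds.$$

By (4.13) and Proposition 4.1, these nodes contribute at most $cr_n^{2\nu}$. Summation with (4.7) proves the claim. □

**Theorem 4.7** *Assume the hypotheses of Section 1, (2.1), (2.2) and (4.1). Then*

$$|\bar u-\bar u_{h,\tau}|_2\le c\,\Big(N^{-q/(q+1)}+h^{(1+\kappa)/2}(1+|\log h|)^{1/2}+e_h\Big),$$

*with $c$ independent of $h$, $m$ and $q$. If also $q\ge\log m$, the first term may be replaced by $1/N$.*

**Proof** Let $\bar y_{h,\tau}$ be the discrete optimal state. Put $v=\bar u_{h,\tau}-u_*$, whose discrete state is $z=\bar y_{h,\tau}-y_*$. For $Y\in C_h$ and $Z\in K_h$, (4.2) and (4.4) give

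$$\begin{aligned}\Theta(Y)+\psi(Z)\ge{}&\Theta(y(s))+\psi(u(s))+(\eta(s),Y-y(s))_H\\&+(\zeta(s),Z-u(s))_U+\tfrac a2|Z-u(s)|_U^2-co_\lambda.\end{aligned}$$

Take $Y=\bar y_{h,\tau}(\theta_i)$ and $Z=\bar u_{h,\tau}(\theta_i)$, and integrate against $\pi(\theta_i,s)\,ds$. By Jensen's inequality, at every node

$$\begin{aligned}\Theta(\bar y_{h,\tau})+\psi(\bar u_{h,\tau})\ge{}&\Theta(\tilde y)+\psi(u_*)+(\tilde\eta,\bar y_{h,\tau}-\tilde y)_H\\&+(\tilde\zeta,v)_U+\tfrac a2|v|_U^2-\Gamma-co_\lambda.\end{aligned}$$

Multiply by $w_i$ and sum. By (4.13), $\sum_iw_i|\tilde\eta(\theta_i)|_H\le c$. So Proposition 4.4 lets us replace $\tilde y$ by $y_*$ at the cost of $c\delta^2$. Propositions 4.5 and 4.6 then yield

$$F_{h,\tau}(\bar u_{h,\tau})\ge F_{h,\tau}(u_*)+\tfrac a2|v|_2^2-c\delta|v|_2-c\delta^2-co_\lambda.$$

On the other hand, convexity gives $u_*(\theta_i)\in K_h$ and $\operatorname{dist}(\tilde y(\theta_i),C)\le o_\lambda$. Thus $\operatorname{dist}(y_*(\theta_i),C)\le o_\lambda+c\delta^2$, and (2.5) gives

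$$F_{h,\tau}(\bar u_{h,\tau})\le F_{h,\tau}(u_*)+c\delta^2+co_\lambda.$$

Hence $|v|_2\le c(\delta+o_\lambda^{1/2})$. By Proposition 4.4 and (4.4), the same bound holds for $|\bar u_{h,\tau}-\bar u_h|_2$. Let $\lambda\to0$ and use Proposition 3.2.

Finally, $N\le2m^{3/2}$, so $N^{1/(q+1)}$ is bounded when $q\ge\log m$. □

**Remark** The penalization and the averaging occur only in the proof. The grid does not depend on the solution, and no relation between $h$ and the time steps is required. We have not optimized the condition $\gamma>16/\kappa$.

## 5 Examples

Let $\Omega$ be a convex polygon or polyhedron, and use linear finite elements on shape regular meshes. For the Dirichlet Laplacian, or for $-\Delta+1$ with Neumann conditions, (2.1) holds with $h$ proportional to the mesh size. The set $C$ may be any closed convex neighbourhood of $0$ in $L^2(\Omega)$. Take the grid (4.1) with $\log m\le q\le\sqrt m$.

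For distributed control, let $\psi=\frac a2|\cdot|_U^2$, let $K$ be given by constant bounds, and let $U_h$ consist of the piecewise constant functions. Then (2.2) holds, $\kappa=1$ and $e_h=O(h)$. The error is $O(N^{-1}+h|\log h|^{1/2})$.

For Neumann control, the multiplicative trace inequality gives $\kappa=1/2$. With $U_h=U$, the error is $O(N^{-1}+h^{3/4}|\log h|^{1/2})$.

We close with the lower bounds. In each of them the data may vary with $N$ or $h$, but the quantities that determine $c$ obey fixed bounds.

**Proposition 5.1** *Within such families of problems, with $T=1$, $b=0$ and $U_h=U$, the following hold.*

*a) For every $N$-dimensional space $X\subset L^2(0,1)$ there is a scalar problem with $\operatorname{dist}(\bar u,X)\ge c_0/N$, where $c_0>0$ is absolute.*

*b) For every $N$ there is a problem with $V_h=V$ such that $|\bar u-\bar u_{h,\tau}|_2\ge N^{-1/2}/5$ for $q=1$ on every grid with $N$ steps.*

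*c) For every $\kappa\in[0,1]$ and $h\in\,]0,1]$ there are a problem and a space $V_h$ satisfying (2.1) such that $|\bar u-\bar u_{h,\tau}|_2\ge h^{(1+\kappa)/2}/20$ for all grids and all $q$.*

**Proof** a) Take $y'+y=u$, $K=C=\mathbb R$ and $\Theta(y)=(2-y)_+$. Let $u$ be any Lipschitz function with $u(1)=0$ and $-1\le u'\le-\frac12$. Define $\psi'(u(t))=1-e^{t-1}$, and extend $\psi'$ with slope one. Then $\psi'(0)=0$ and $1/e\le\psi''\le2$. The state stays below $2$, so the adjoint state is $1-e^{t-1}$ and $u$ is optimal.

Choose $u=\frac34(1-t)+\sum_{l=1}^{2N}\pm f_l$, where the $f_l$ are tent functions of slope $\frac14$ on $2N$ equal subintervals. They are orthogonal, and $|f_l|_2^2$ is a fixed multiple of $N^{-3}$. The mean of $\operatorname{dist}(u,X)^2$ over all signs is at least

$$\sum_l\operatorname{dist}(f_l,X)^2\ge N|f_1|_2^2.$$

In b) and c) take $U=H=\mathbb R^2$, $K=[0,1]\times\mathbb R$ and $\psi(u)=\frac12|u|^2-4u_1$. The minimum of $\psi$ on $K$ is attained at $(1,0)$.

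b) Take $y'+y=u$, $\Theta=0$, and

$$C=\{y_1-\varepsilon y_2\le1-(1+1/N)^{-N}\},\qquad\varepsilon^2=(1+1/N)^{-N}-e^{-1}.$$

Then $1/(6eN)\le\varepsilon^2\le\frac12-e^{-1}$, and (1.4) holds with $\rho=1/3$. Since $\prod(1+\tau_k)\le(1+1/N)^N$, the control $(1,0)$ is admissible for the implicit Euler scheme, and hence optimal for it.

Let $\mu=2/(1-e^{-2})<3$. The control $u=(1,\mu\varepsilon e^{t-1})$ minimizes $\psi(u)+\mu e^{t-1}(u_1-\varepsilon u_2)$ pointwise on $K$, and makes the constraint active at $t=1$. It is admissible because $(y_1-\varepsilon y_2)'\ge e^{-1}-\mu\varepsilon^2>0$. So it solves $(P)$, with multiplier $\mu$ at $t=1$. The error is $\mu^{1/2}\varepsilon\ge N^{-1/2}/5$.

c) Take

$$y_1'+h^{-2}y_1=h^{\kappa-1}u_1,\qquad y_2'+y_2=u_2,$$

with $|y|_V^2=h^{-2}y_1^2+y_2^2$, $V_h=\{0\}\times\mathbb R$ and $C=H$. Then (1.3) and (2.1) hold. Let $\Theta(y)=(y_1-\varepsilon y_2)_+$ with $\varepsilon^2=h^{1+\kappa}$. Every discrete problem has the solution $(1,0)$.

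In $(P)$, replacing $u_1$ by $1$ lowers $\int\psi\,dt$ by at least $3\int(1-u_1)\,dt$, and raises $\int\Theta\,dt$ by at most $\int(1-u_1)\,dt$. Thus $\bar u_1=1$, and $w=\bar u_2/\varepsilon$ minimizes

$$f(w)=\tfrac12|w|_2^2+\int_0^1(1-e^{-t/h^2}-y_w)_+\,dt,\qquad y_w'+y_w=w,\quad y_w(0)=0.$$

We have $f(\frac12)-f(0)=\frac18-\frac1{2e}<-\frac1{20}$, while $f(w)\ge f(0)-|w|_2$. Hence $|\bar u_2|_2\ge\varepsilon/20$. □
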